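\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\pr}{pr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\CR}{\mathcal{R}}

\begin{document}

\title{Chain recurrence and the chain control set for linear delay systems of retarded and neutral type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }Linear control systems are considered which are given by an arbitrary strongly continuous semigroup on a Banach space, a bounded input operator, and finitely many, possibly delayed, controls with compact convex range. The chain recurrent set of the control semiflow is computed, and it is shown that there is at most one chain control set. For retarded and neutral systems with bounded delays, the chain control set exists if and only if there is an equilibrium, and it is given by a spectral formula. No injectivity, hyperbolicity, or compactness property of the semigroup is assumed. If the control range is a neighborhood of the origin, the chain control set of the delay system is the closure of the sum of the center subspace and a set of exact controllability. The center subspace can be omitted precisely when a Hautus condition holds on the imaginary axis.

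\section{Introduction\label{Section1}}

We determine the chain control set of linear delay systems and show how far it is from a set of exact controllability. The systems may be retarded or neutral and have the form
\begin{equation}
\frac{d}{dt}Dx_{t}=Lx_{t}+Bu_{t},\quad u\in\U. \label{delay}
\end{equation}
Here $x_{t}(\sigma):=x(t+\sigma)$ and $u_{t}(\sigma):=u(t+\sigma)$ for $\sigma\in[-h,0]$, and
\[
Df=f(0)-\int d\mu(\sigma)f(\sigma),\quad Lf=\int d\eta(\sigma)f(\sigma),\quad Bg=\int d\beta(\sigma)g(\sigma).
\]
The finite Borel measures $\mu,\eta$, and $\beta$ on $[-h,0]$ take values in $\R^{n\times n}$, $\R^{n\times n}$, and $\R^{n\times m}$, respectively. We only suppose that $\mu(\{0\})=0$. The system is retarded if $\mu=0$. The control range $\Omega\subset\R^{m}$ is nonvoid, compact, and convex, and
\[
\U:=\{u\in L^{\infty}(\R,\R^{m})\mid u(t)\in\Omega\text{ almost everywhere}\}.
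\]
The state at time $t$ is $(Dx_{t},x_{t})$ in the Hilbert space $M_{2}:=\R^{n}\times L^{2}([-h,0],\R^{n})$.

Chain control sets are the maximal weakly invariant sets whose points can be steered to each other when arbitrarily small and rare jumps are permitted; cf. Definition \ref{Def_chain}. For the finite dimensional theory see Colonius and Kliemann \cite{ColK00} and Kawan \cite{Kawan13}. For $\dot{x}=Ax+Bu$ in $\R^{n}$ with $0\in\operatorname{int}\Omega$, Colonius, Santana, and Viscovini \cite[Theorem 4.8]{CSV} show that the unique chain control set is the sum of the center subspace and the closure of the control set around the origin; cf. also Colonius and Santana \cite{ColS}.

Our starting point is the paper by Colonius \cite{Col24}. It treats retarded systems with finitely many point delays, where the coefficient $A_{p}$ of the largest delay is invertible or, equivalently, the solution semigroup is injective. There the control semiflow $\Phi$ on $\U\times M_{2}$ is introduced. It is proved that, for $0\in\Omega$, there is a unique chain control set $E$ and that $E$ corresponds to the maximal invariant chain transitive set of $\Phi$ \cite[Theorems 5.2 and 5.4]{Col24}. A description of $E$ is obtained in the hyperbolic case.

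For a bounded linear operator without controls, the chain recurrent set is a closed subspace and a single chain class; cf. Antunes, Mantovani, and Var\~{a}o \cite{AMV} and Bernardes and Peris \cite{BerP}. For weighted shifts and certain weighted composition operators, chain recurrence is characterized by the divergence of two series; cf. Alves, Bernardes, and Messaoudi \cite{ABM} and Pinto \cite{Pinto}. The two spaces of integrable adjoint solutions used below play the role of these series for general semigroups.

There are three main results. Theorem \ref{Thm_general} applies to every strongly continuous semigroup on a Banach space with a bounded input operator on a finite dimensional space. If there are approximate equilibria, the chain recurrent set $\CR$ of $\Phi$ is the solution set of an explicit family of linear equations; otherwise it is void. It follows that there is at most one chain control set.

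Theorem \ref{Thm_delay} shows that (\ref{delay}) has a chain control set $E$ if and only if it has an equilibrium. In this case the whole set $\CR$ is the lift of $E$, and both are given by a spectral formula. This removes the injectivity and hyperbolicity assumptions from the cited results of \cite{Col24}. It also covers distributed delays and neutral systems, whose semigroups may have essential spectrum on and outside the unit circle.

Theorem \ref{Thm_exact} shows for (\ref{delay}) with $0\in\operatorname{int}\Omega$ that
\[
E=\overline{H+V^{0}}.
\]
Here $V^{0}$ is the closed span of the generalized eigenspaces for the imaginary eigenvalues, and $H$ consists of the states of the solutions which, together with their controls, have compact support. Any two points of $H$ are joined by a solution without jumps. Furthermore, $E=\overline{H}$ holds if and only if a Hautus condition holds on the imaginary axis, and this is equivalent to topological mixing of $\Phi$ on $\CR$. For retarded systems $E$ is the sum of a subspace and a compact set, as in finite dimensions. Example \ref{Ex_neutral} shows that this fails for neutral systems. We make no use of the Selgrade decomposition and do not study it here.

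The paper is organized as follows. Section \ref{Section2} sets up control semiflows on Banach spaces, and Section \ref{Section3} computes their chain recurrent sets by a duality argument. Section \ref{Section4} derives a spectral decomposition for delay equations which needs no spectral gap. It is used in Section \ref{Section5} to describe the chain control set. Section \ref{Section6} replaces chains by exact solutions.\medskip

\textbf{Notation}: The dual of a Banach space $Y$ is $Y^{\ast}$, and we write $\langle p,y\rangle$ or $py$ for $p\in Y^{\ast}$ and $y\in Y$. The projection of $\U\times Y$ to $Y$ is $\pr$. We let $I^{+}:=[0,\infty)$ and $I^{-}:=(-\infty,0]$. For a measure $\beta$ on $[-h,0]$ we write $\hat{\beta}(s):=\int e^{s\sigma}d\beta(\sigma)$. Spectral notions refer to complexifications. The constant $C$ may change from line to line.

\section{Control semiflows on Banach spaces\label{Section2}}

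This section carries the control semiflow of \cite{Col24} and the associated notions over to semigroups which need not be injective.

Let $A$ generate a strongly continuous semigroup $T(t),t\geq0$, on a real Banach space $Y$, and let $G:\R^{n}\rightarrow Y$ be linear. We consider
\begin{equation}
\dot{y}(t)=Ay(t)+GBu_{t},\quad u\in\U, \label{abstract}
\end{equation}
with mild solutions
\[
\varphi(t,y,u):=T(t)y+\int_{0}^{t}T(t-s)GBu_{s}\,ds,\quad t\geq0.
\]
By Fubini's theorem, $t\mapsto Bu_{t}$ is a well defined element of $L^{\infty}(\R,\R^{n})$. The values of $u$ on $[-h,0]$ enter the solution, as is necessary for the semiflow property. We fix constants with $\Vert T(t)\Vert\leq M$ on $[0,1]$ and $\Vert GBu_{t}\Vert\leq c_{0}$ almost everywhere for all $u\in\U$.

The set $\U$ is compact and metrizable in the weak$^{\ast}$ topology, and the shift $\theta_{t}u:=u(t+\cdot)$ is a continuous flow; cf. \cite[Chapter 1]{Kawan13}. We fix a metric on $\U$ and use the maximum metric on $\U\times Y$. By compactness, two controls are arbitrarily close if they agree on a sufficiently large interval $[-S,S]$.

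\begin{lemma}
\label{Lem_cont}For every $k\in L^{1}(\R,\mathcal{L}(\R^{n},Y))$ the map $\U\rightarrow Y:u\mapsto\int k(t)Bu_{t}\,dt$ is continuous, and $\Phi_{t}(u,y):=(\theta_{t}u,\varphi(t,y,u))$ defines a continuous semiflow on $\U\times Y$. Furthermore,
\begin{equation}
\sup_{u\in\U,\,t\geq0}\Big\Vert\int_{0}^{t}Bu_{s}\,ds-\hat{\beta}(0)\int_{0}^{t}u(s)\,ds\Big\Vert<\infty. \label{mean}
\end{equation}
\end{lemma}

\begin{proof}
Fubini's theorem gives
\[
\int_{a}^{b}Bu_{t}\,dt=\int_{\R}\beta([s-b,s-a]\cap[-h,0])\,u(s)\,ds.
\]
The kernel is bounded and equals $\hat{\beta}(0)1_{[a,b]}(s)$ outside $[a-h,a]\cup[b-h,b]$. This proves (\ref{mean}), and it proves the first assertion for step functions $k$. For general $k$ the map is a uniform limit of such maps. Since $t\mapsto1_{[0,t]}T(t-\cdot)G$ is continuous with values in $L^{1}$, continuity of $\Phi$ follows. The semiflow property is immediate.
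\end{proof}

An entire solution for $u\in\U$ is a function $y:\R\rightarrow Y$ with $y(t)=\varphi(t-s,y(s),\theta_{s}u)$ for all $s\leq t$. An equilibrium is a point $z\in\dom A$ with $Az+G\hat{\beta}(0)\bar{u}=0$ for some $\bar{u}\in\Omega$.

Let $\varepsilon,\tau>0$. An $(\varepsilon,\tau)$-chain of $\Phi$ consists of points $\xi_{0},\ldots,\xi_{k}\in\U\times Y$, $k\geq1$, and times $\tau_{j}\geq\tau$ with $d(\Phi_{\tau_{j}}(\xi_{j}),\xi_{j+1})<\varepsilon$ for $0\leq j<k$. A controlled $(\varepsilon,\tau)$-chain consists of points $y_{0},\ldots,y_{k}\in Y$, $k\geq1$, controls $u^{j}\in\U$, and times $\tau_{j}\geq\tau$ with
\[
\Vert\varphi(\tau_{j},y_{j},u^{j})-y_{j+1}\Vert<\varepsilon\quad\text{for }0\leq j<k.
\]
Every chain of $\Phi$ yields a controlled chain.

\begin{definition}
\label{Def_chain}(i) A nonvoid subset of $\U\times Y$ is chain transitive if, for all $\varepsilon,\tau>0$, there is an $(\varepsilon,\tau)$-chain from each of its points to each of its points. The chain recurrent set $\CR$ consists of the $\xi$ for which $\{\xi\}$ is chain transitive. The entire chain recurrent set $\CR^{\#}$ consists of the pairs $(u,y(0))$, where $y(\cdot)$ is an entire solution for $u$ with $(\theta_{t}u,y(t))\in\CR$ for all $t\in\R$.

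(ii) A nonvoid set $E\subset Y$ is chain controllable if, for all $\varepsilon,\tau>0$, there is a controlled $(\varepsilon,\tau)$-chain from each of its points to each of its points. The lift of $E$ is the set $\mathcal{E}$ of pairs $(u,y(0))$, where $y(\cdot)$ is an entire solution for $u$ with values in $E$. The set $E$ is weakly invariant if $\pr\mathcal{E}=E$. A chain control set is a maximal weakly invariant chain controllable set.
\end{definition}

For injective semigroups these are the notions of \cite{Col24}. As there, chains may leave the considered set.

\section{The chain recurrent set\label{Section3}}

In this section we compute $\CR$ for system (\ref{abstract}) and deduce that chain control sets are unique.

A function $q:I^{\pm}\rightarrow Y^{\ast}$ is an adjoint solution if $q(s)=q(t)T(t-s)$ for all $s\leq t$ in $I^{\pm}$. It is weak$^{\ast}$ continuous, hence $\Vert q(\cdot)\Vert$ is lower semicontinuous. Let $\mathcal{Q}^{\pm}$ be the space of adjoint solutions on $I^{\pm}$ with $\Vert q\Vert_{1}:=\int_{I^{\pm}}\Vert q(t)\Vert dt<\infty$. We have
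\begin{equation}
\Vert q(s)\Vert\leq M\int_{s}^{s+1}\Vert q(t)\Vert\,dt\quad\text{if }[s,s+1]\subset I^{\pm}, \label{point}
\end{equation}
and so every $q\in\mathcal{Q}^{\pm}$ tends to $0$ at infinity. For a mild solution $y(\cdot)$ on $[a,b]\subset I^{\pm}$,
\begin{equation}
\langle q(b),y(b)\rangle-\langle q(a),y(a)\rangle=\int_{a}^{b}\langle q(t),GBu_{t}\rangle\,dt. \label{Lagrange}
\end{equation}
Let $\mathcal{S}$ be the set of all $(u,y)\in\U\times Y$ which satisfy, for both signs,
\begin{equation}
\langle q(0),y\rangle\pm\int_{I^{\pm}}\langle q(t),GBu_{t}\rangle\,dt=0\quad\text{for all }q\in\mathcal{Q}^{\pm}. \label{dual}
\end{equation}
The left hand sides are linear and continuous in $(u,y)$, hence $\mathcal{S}$ is closed and convex. The existence of approximate equilibria is expressed by
\begin{equation}
G\hat{\beta}(0)\Omega\cap\overline{\im A}\neq\varnothing. \label{approx}
\end{equation}
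This holds, in particular, if $0\in\Omega$.

The first lemma shows that closed chains satisfy (\ref{dual}) up to a small error.

\begin{lemma}
\label{Lem_nec}Consider a controlled $(\varepsilon,\tau)$-chain from $y$ to $y$ with $\tau\geq1$, and put $u^{+}:=u^{0}$ and $u^{-}:=\theta_{\tau_{k-1}}u^{k-1}$. Then every $q\in\mathcal{Q}^{\pm}$ satisfies
\[
\Big|\langle q(0),y\rangle\pm\int_{I^{\pm}}\langle q(t),GBu_{t}^{\pm}\rangle dt\Big|\leq\varepsilon\big(\Vert q(0)\Vert+M\Vert q\Vert_{1}\big)+2c_{0}\int_{I^{\pm}\setminus[-\tau,\tau]}\Vert q(t)\Vert dt.
\]
In particular, $|\langle q(0),y\rangle|\leq c_{0}\Vert q\Vert_{1}$ for every point $y$ of a chain controllable set.
\end{lemma}

\begin{proof}
Repeat the chain periodically in both time directions. This gives a bounded right continuous function $z:\R\rightarrow Y$ with $z(0)=y$ and jumps of norm less than $\varepsilon$ at times $t_{j}$, where $t_{0}=0$ and $t_{j+1}-t_{j}\geq\tau$. Between these times $z$ is a mild solution of $\dot{z}=Az+f$. Here $\Vert f(t)\Vert\leq c_{0}$, and $f(t)=GBu_{t}^{\pm}$ on $I^{\pm}\cap[-\tau,\tau]$. Add the identities (\ref{Lagrange}) for all pieces in $I^{\pm}$. Since $\langle q(t),z(t)\rangle\rightarrow0$ at infinity, we get by (\ref{point})
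\[
\Big|\langle q(0),y\rangle\pm\int_{I^{\pm}}\langle q(t),f(t)\rangle dt\Big|\leq\varepsilon\sum_{t_{j}\in I^{\pm}}\Vert q(t_{j})\Vert\leq\varepsilon\big(\Vert q(0)\Vert+M\Vert q\Vert_{1}\big).
\]
This implies the first estimate. For the second let $\varepsilon\rightarrow0$ and $\tau\rightarrow\infty$.
\end{proof}

For the converse we pass to integer times. Write
\[
T:=T(1),\qquad b_{k}(v):=\int_{k}^{k+1}T(k+1-t)GBv_{t}\,dt\quad\text{for }k\in\Z,\ v\in\U.
\]
The next lemma joins every point of $\mathcal{S}$, in both time directions, to one and the same approximate equilibrium.

\begin{lemma}
\label{Lem_suff}Let $\delta>0$, $\bar{u}\in\Omega$, and $z\in\dom A$ satisfy $\Vert Az+G\hat{\beta}(0)\bar{u}\Vert<\delta/M$. Then for every $(u,y)\in\mathcal{S}$ and $S>0$ there are $v\in\U$ and $y_{k}\in Y$, $k\in\Z$, such that

(i) $y_{0}=y$ and $v=u$ on $[-S,S]$;

(ii) $y_{k}=z$ and $v(t)=\bar{u}$ for all large $|k|$ and $|t|$;

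(iii) $\Vert Ty_{k}+b_{k}(v)-y_{k+1}\Vert<2\delta$ for all $k\in\Z$.
\end{lemma}

\begin{proof}
Put $\bar{y}_{0}:=y$ and $\bar{y}_{k}:=z$ for $k\neq0$. The defects
\[
g_{k}(v):=T\bar{y}_{k}+b_{k}(v)-\bar{y}_{k+1}
\]
are affine in $v$ and bounded uniformly in $k$ and $v\in\U$. Let $X$ be the Banach space of two-sided null sequences in $Y$ with the supremum norm; its dual is $\ell^{1}(\Z,Y^{\ast})$. Let $X_{0}$ be the subspace of all sequences $(w_{k+1}-Tw_{k})_{k}$, where $(w_{k})$ has finite support and $w_{0}=0$.

\textbf{Step 1:} Every $(p_{k})$ in the annihilator of $X_{0}$ satisfies $\sum_{k}\langle p_{k},g_{k}(u)\rangle=0$.

Indeed, such a sequence satisfies $p_{k-1}=p_{k}T$ for $k\neq0$. Hence the formula
\[
q^{\pm}(t):=p_{k}T(k+1-t)\quad\text{for }t\in[k,k+1]\subset I^{\pm}
\]
defines $q^{\pm}\in\mathcal{Q}^{\pm}$ with $q^{+}(0)=p_{0}T$ and $q^{-}(0)=p_{-1}$. Rearranging the absolutely convergent series we find
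\[
\sum_{k}\langle p_{k},g_{k}(u)\rangle=\langle q^{+}(0)-q^{-}(0),y\rangle+\int_{I^{+}}\langle q^{+}(t),GBu_{t}\rangle dt+\int_{I^{-}}\langle q^{-}(t),GBu_{t}\rangle dt.
\]
This vanishes by (\ref{dual}).

\textbf{Step 2:} We truncate the control and take convex combinations. The vector
\[
r:=Tz+b_{k}(\bar{u})-z=\int_{0}^{1}T(t)\big(Az+G\hat{\beta}(0)\bar{u}\big)dt
\]
does not depend on $k$, and $\Vert r\Vert<\delta$. Let $u^{j}$ equal $u$ on $[-j,j]$ and $\bar{u}$ elsewhere. Define $f_{k}^{j}:=g_{k}(u^{j})$ for $|k|\leq j$ and $f_{k}^{j}:=g_{k}(u^{j})-r$ for $|k|>j$. The sequences $f^{j}$ have finite support and are bounded in $X$. For fixed $k$ we have $f_{k}^{j}=g_{k}(u)$ for all large $j$. By Step 1 and dominated convergence, $f^{j}\rightarrow0$ weakly in $X/\overline{X_{0}}$.

Mazur's lemma now gives a finite convex combination $\sum_{j\geq S}\alpha_{j}f^{j}$ whose distance to an element $(w_{k+1}-Tw_{k})_{k}$ of $X_{0}$ is less than $\delta$. Put $v:=\sum_{j}\alpha_{j}u^{j}\in\U$ and $y_{k}:=\bar{y}_{k}+w_{k}$. Then (i) and (ii) hold. Property (iii) follows from
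\[
Ty_{k}+b_{k}(v)-y_{k+1}=g_{k}(v)-(w_{k+1}-Tw_{k})
\]
and $\Vert g_{k}(v)-\sum_{j}\alpha_{j}f_{k}^{j}\Vert\leq\Vert r\Vert<\delta$.
\end{proof}

We arrive at the first main result.

\begin{theorem}
\label{Thm_general}Consider system (\ref{abstract}) for an arbitrary strongly continuous semigroup on a real Banach space $Y$.

(i) If (\ref{approx}) fails, then $\CR=\varnothing$ and there is no chain controllable set.

(ii) If (\ref{approx}) holds, then $\CR$ is the closed convex set $\mathcal{S}$ defined by (\ref{dual}). If it is nonvoid, it is chain transitive.

(iii) There is at most one chain control set. It exists if and only if $\CR^{\#}\neq\varnothing$, and in particular if there is an equilibrium. It is then given by $E=\pr\CR^{\#}$, and its lift is $\CR^{\#}$.
\end{theorem}

\begin{proof}
(i) Separate the compact convex set $G\hat{\beta}(0)\Omega$ from the subspace $\overline{\im A}$. This gives $p\in Y^{\ast}$ vanishing on $\im A$ and $\gamma>0$ with $p\geq\gamma$ on $G\hat{\beta}(0)\Omega$. Since $T(t)y-y\in\im A$, we have $pT(t)=p$. Thus (\ref{mean}) implies
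\[
\langle p,\varphi(t,y,u)\rangle\geq\langle p,y\rangle+\gamma t-C\quad\text{for all }t\geq0,\ y\in Y,\ u\in\U.
\]
If $\gamma\tau>C+\varepsilon\Vert p\Vert$, then $\langle p,y_{j}\rangle$ increases strictly along every controlled $(\varepsilon,\tau)$-chain. Hence no such chain is closed.

(ii) Let $(u,y)\in\CR$. For a closed $(\varepsilon,\tau)$-chain of $\Phi$ at $(u,y)$, the controls in Lemma \ref{Lem_nec} satisfy $u^{+}=u$ and $d(u^{-},u)<\varepsilon$. For $\varepsilon\rightarrow0$ and $\tau\rightarrow\infty$ we obtain (\ref{dual}) by Lemma \ref{Lem_cont}. Thus $\CR\subset\mathcal{S}$.

It remains to construct an $(\varepsilon,\tau)$-chain between any two points $(u,y),(u^{\prime},y^{\prime})\in\mathcal{S}$. Fix an integer $\ell\geq\tau$ and $\delta>0$ with $2\delta\sum_{i=0}^{\ell-1}\Vert T^{i}\Vert<\varepsilon$. Take $S\geq\ell+h$ so large that controls which agree on $[-S+\ell,S-\ell]$ have distance less than $\varepsilon$. By (\ref{approx}) we can apply Lemma \ref{Lem_suff} to both points with the same $\bar{u}$ and $z$. We obtain $v,(y_{k})$ and $v^{\prime},(y_{k}^{\prime})$. Choose a multiple $K\geq S$ of $\ell$ such that $y_{K}=y_{-K}^{\prime}=z$ and $v(t)=v^{\prime}(t)=\bar{u}$ for $|t|\geq K-h$. Define
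\[
w(t):=\begin{cases}v(t),&t\leq K,\\ v^{\prime}(t-2K),&t>K,\end{cases}\qquad
\tilde{y}_{k}:=\begin{cases}y_{k},&k\leq K,\\ y_{k-2K}^{\prime},&k>K.\end{cases}
\]
The two expressions for $w$ agree on $[K-h,K]$. Hence $\Vert T\tilde{y}_{k}+b_{k}(w)-\tilde{y}_{k+1}\Vert<2\delta$ for all $k$, and therefore $\Vert\varphi(\ell,\tilde{y}_{k},\theta_{k}w)-\tilde{y}_{k+\ell}\Vert<\varepsilon$. By the choice of $S$ we have $\varphi(\ell,y,u)=\varphi(\ell,y,w)$, $d(\theta_{\ell}u,\theta_{\ell}w)<\varepsilon$, and $d(\theta_{2K}w,u^{\prime})<\varepsilon$. Thus
\[
(u,y),\ (\theta_{\ell}w,\tilde{y}_{\ell}),\ \ldots,\ (\theta_{2K-\ell}w,\tilde{y}_{2K-\ell}),\ (u^{\prime},y^{\prime})
\]
is an $(\varepsilon,\tau)$-chain with all times equal to $\ell$.

(iii) Let $E^{\prime}$ be weakly invariant and chain controllable. By (i), condition (\ref{approx}) holds. Let $y(\cdot)$ be an entire solution in $E^{\prime}$ for a control $u$, and let $q\in\mathcal{Q}^{\pm}$. For $t\in I^{\pm}$ the restriction of $q(t+\cdot)$ to $I^{\pm}$ lies in $\mathcal{Q}^{\pm}$. Hence Lemma \ref{Lem_nec} gives
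\[
|\langle q(t),y(t)\rangle|\leq c_{0}\int_{I^{\pm}}\Vert q(t+s)\Vert\,ds\rightarrow0\quad\text{for }t\rightarrow\pm\infty.
\]
Now (\ref{Lagrange}) shows that $(u,y(0))\in\mathcal{S}=\CR$. The same applies to all time shifts of $y(\cdot)$. So the lift of $E^{\prime}$ is contained in $\CR^{\#}$, and $E^{\prime}\subset E:=\pr\CR^{\#}$.

Conversely, let $\CR^{\#}\neq\varnothing$. By its definition, $\CR^{\#}$ is contained in the lift of $E$. Hence $E$ is weakly invariant, and it is chain controllable by (i) and (ii). It is therefore the largest set with these properties, and its lift is $\CR^{\#}$. Finally, for an equilibrium $z$ the set $\{z\}$ is weakly invariant and chain controllable.
\end{proof}

\begin{remark}
For $\Omega=\{0\}$, Theorem \ref{Thm_general} says that the chain recurrent set of a strongly continuous semigroup is the common kernel of the functionals $q(0)$ with $q\in\mathcal{Q}^{+}$ or $q\in\mathcal{Q}^{-}$.
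\end{remark}

\section{Delay equations\label{Section4}}

This section writes (\ref{delay}) in the form (\ref{abstract}) and constructs spectral projections which exhaust the state space.

Let $Y=M_{2}$ and $Gr:=(r,0)$, and define
\[
\dom A:=\{(Df,f)\mid f\in W^{1,2}([-h,0],\R^{n})\},\quad A(Df,f):=(Lf,\dot{f}).
\]
The maps $D$ and $L$ are bounded on $C([-h,0],\R^{n})$, and $D$ is atomic at zero since $\mu(\{0\})=0$. Under these assumptions $A$ generates a strongly continuous semigroup on $M_{2}$, and (\ref{abstract}) is the state space form of (\ref{delay}); cf. Burns, Herdman, and Stech \cite{BHS} and Salamon \cite{Salamon}. In particular, if smooth functions $x$ and $u$ satisfy (\ref{delay}) on $\R$, then $t\mapsto(Dx_{t},x_{t})$ is a classical, hence entire, solution of (\ref{abstract}).

Define
\begin{gather*}
\Delta(s):=s(I-\hat{\mu}(s))-\hat{\eta}(s),\qquad(J_{s}f)(\sigma):=\int_{\sigma}^{0}e^{s(\sigma-t)}f(t)\,dt,\\
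F_{s}(r,f):=r-sDJ_{s}f+LJ_{s}f.
\end{gather*}
The equation $(s-A)(D\phi,\phi)=(r,f)$ means that $s\phi-\dot{\phi}=f$ and $sD\phi-L\phi=r$. It is thus equivalent to
\begin{equation}
\phi(\sigma)=e^{s\sigma}\phi(0)+(J_{s}f)(\sigma),\qquad\Delta(s)\phi(0)=F_{s}(r,f). \label{resolvent}
\end{equation}
It follows that
\begin{equation}
\im(s-A)=\{y\in M_{2}\mid F_{s}y\in\im\Delta(s)\}. \label{range}
\end{equation}
The resolvent $R(s):=(s-A)^{-1}$ is compact. The spectrum consists of the zeros of $\det\Delta$, which are eigenvalues of finite algebraic multiplicity. Every generalized eigenvector for $\lambda$ has the form $(Dx_{0},x_{0})$, where $x$ solves the homogeneous equation on $\R$ and $e^{-\lambda t}x(t)$ is a polynomial.

For neutral equations the real parts of the eigenvalues may be dense in an interval around $0$. We therefore separate the spectrum by rectangles. Fix $b\geq2$ which exceeds the growth bound of $T(\cdot)$ by at least $1$ and satisfies
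\begin{equation}
\Vert\hat{\mu}(s)\Vert+\Vert\hat{\eta}(s)\Vert/|s|\leq1/2\quad\text{for }\operatorname{Re}s\geq b. \label{b}
\end{equation}
This is possible since $\mu(\{0\})=0$. The resolvent is bounded on $\operatorname{Re}s\geq b$.

\begin{lemma}
\label{Lem_boxes}There are $\rho\in(0,1)$, numbers $\omega_{k}\in[k,k+\frac{1}{2}]$, $k\geq1$, and $a_{k}\in[1,2]$, $k\geq0$, with the following property. Let
\[
Q_{0}:=[-a_{0},b]+i[-\omega_{1},\omega_{1}],\quad Q_{\pm k}:=[-a_{k},b]\pm i[\omega_{k},\omega_{k+1}]\quad\text{for }k\geq1.
\]
Then $R(s)$ exists and is uniformly bounded on the closed $\rho$-neighborhood of $\bigcup_{k\in\Z}\partial Q_{k}$.
\end{lemma}

\begin{proof}
The entire functions $g_{k}(s):=(1+|k|)^{-n}\det\Delta(s+ik)$, $k\in\Z$, are locally uniformly bounded, and $|g_{k}(b)|\geq4^{-n}$ by (\ref{b}). By Montel's theorem, every sequence of them has a subsequence converging locally uniformly to an entire function which is not identically zero. Let $\mathbb{D}:=\{|s|\leq b+5\}$. Arguing by contradiction, one obtains from Hurwitz's theorem:

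(a) the number of zeros of $g_{k}$ in $\mathbb{D}$ is bounded by some $\ell$ independent of $k$;

(b) for every $\rho>0$ there is $c>0$ such that $|g_{k}(s)|\geq c$ for all $k$ and all $s\in\mathbb{D}$ at distance at least $\rho$ from the zeros of $g_{k}$.

Put $\rho:=1/(16(\ell+1))$. By (a) we can choose $\omega_{k}$ and $a_{k}$ in the indicated intervals such that $|\operatorname{Im}\lambda-\omega_{k}|\geq2\rho$ and $|\operatorname{Re}\lambda+a_{k}|\geq2\rho$ for all eigenvalues $\lambda\in ik+\mathbb{D}$. The spectrum is symmetric about the real axis and lies in $\operatorname{Re}s\leq b-1$. Hence every $\partial Q_{k}$ has distance at least $2\rho$ from it. By (\ref{resolvent}) and Cramer's rule,
\[
\Vert R(s)\Vert\leq C\big(1+(1+|s|)\Vert\Delta(s)^{-1}\Vert\big)\leq C\big(1+|g_{k}(s-ik)|^{-1}\big)\quad\text{for }s\in ik+\mathbb{D},
\]
with $C$ independent of $k$. Since $ik+\mathbb{D}$ contains the $\rho$-neighborhood of $Q_{k}$, the assertion follows from (b).
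\end{proof}

Let $P_{k}$ be the Riesz projection for the finitely many eigenvalues in $Q_{k}$. It has finite rank, and $P_{k}P_{l}=0$ for $k\neq l$. Riesz bases of finite dimensional invariant subspaces are known for classes of neutral equations; cf. Verduyn Lunel and Yakubovich \cite{VLY} and Rabah, Sklyar, and Rezounenko \cite{RSR}. We need the following variant for arbitrary $\mu$ and $\eta$. It leaves an exponentially stable remainder, so no completeness of eigenvectors is required.

\begin{proposition}
\label{Prop_spectral}(i) The series $P:=\sum_{k\in\Z}P_{k}$ converges strongly to a real projection commuting with $T(\cdot)$. The semigroup is exponentially stable on $\ker P$ and extends to a strongly continuous group on $\im P$.

(ii) The real projections $\Pi_{N}:=I-\sum_{|k|\geq N}P_{k}$, $N\geq1$, are uniformly bounded and converge strongly to $I$. After holomorphic extension to the eigenvalues, and with $C$ independent of $N$,
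\begin{equation}
\Vert R(i\nu)\Pi_{N}\Vert\leq C\text{ for }|\nu|\geq\omega_{N},\quad\Vert R(i\nu)(I-\Pi_{N})\Vert\leq C\text{ for }|\nu|\leq\omega_{N}+\rho. \label{axis}
\end{equation}
\end{proposition}

\begin{proof}
For $t\in\R$ let $T_{k}(t):=\frac{1}{2\pi i}\oint_{\partial Q_{k}}e^{st}R(s)\,ds$. This is a group on $\im P_{k}$, and $T_{k}(t)=T(t)P_{k}$ for $t\geq0$. Put $a:=b+2$. The resolvent identity gives
\[
R(s)=R(s+a)+aR(s+a)^{2}+a^{2}R(s+a)R(s)R(s+a).
\]
The first two terms are holomorphic near $Q_{k}$ and do not contribute to $T_{k}(t)$. Define
\[
\alpha_{k}(y)^{2}:=\int_{k}^{k+1}\Vert R(b+i\nu)y\Vert^{2}d\nu,\quad\alpha_{k}^{\ast}(z)^{2}:=\int_{k}^{k+1}\Vert R(b+i\nu)^{\ast}z\Vert^{2}d\nu.
\]
Plancherel's theorem, applied to $e^{-bt}T(t)y$ and $e^{-bt}T(t)^{\ast}z$, yields $\sum_{k}\alpha_{k}(y)^{2}\leq C\Vert y\Vert^{2}$ and $\sum_{k}\alpha_{k}^{\ast}(z)^{2}\leq C\Vert z\Vert^{2}$. For $s\in Q_{k}$ and $\nu\in[k,k+1]$, the points $s+a$ and $b+i\nu$ have real part at least $b$ and uniformly bounded distance. So the resolvent identity also gives $\Vert R(s+a)y\Vert\leq C\alpha_{k}(y)$ and $\Vert R(s+a)^{\ast}z\Vert\leq C\alpha_{k}^{\ast}(z)$. By Lemma \ref{Lem_boxes},
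\[
|(T_{k}(t)y,z)_{M_{2}}|\leq Ce^{b|t|}\alpha_{k}(y)\alpha_{k}^{\ast}(z).
\]
For every finite set $F\subset\Z$ the Cauchy--Schwarz inequality now shows that
\[
\Big\Vert\sum_{k\in F}T_{k}(t)y\Big\Vert\leq Ce^{b|t|}\Big(\sum_{k\in F}\alpha_{k}(y)^{2}\Big)^{1/2}.
\]
Thus $\sum_{k}T_{k}(t)y$ converges unconditionally and locally uniformly in $t$. This yields $P$, the group on $\im P$, and the boundedness and convergence of the $\Pi_{N}$. These projections are real, since $P_{-k}$ is the conjugate of $P_{k}$.

If $\Pi$ is a bounded operator with $P_{k}\Pi=0$, then $R(s)\Pi=R(s)(I-P_{k})\Pi$ is holomorphic near $Q_{k}$. By the maximum principle its norm on $Q_{k}$ is at most $C\Vert\Pi\Vert$. Take $\Pi=\Pi_{N}$ for $|k|\geq N$ and $\Pi=I-\Pi_{N}$ for $|k|<N$, and use Lemma \ref{Lem_boxes} for $\omega_{N}\leq|\nu|\leq\omega_{N}+\rho$. This proves (\ref{axis}).

Finally, take $\Pi=I-P$. The rectangles and the half-plane $\operatorname{Re}s\geq b$ cover $\operatorname{Re}s\geq0$. Hence the resolvent of the part of $A$ in $\ker P$ exists and is bounded on the right half-plane. On a Hilbert space this implies exponential stability by the Gearhart--Pr\"{u}ss theorem \cite[Theorem V.1.11]{EN}.
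\end{proof}

\section{The chain control set\label{Section5}}

In this section we evaluate the equations (\ref{dual}) for delay systems and show that every chain recurrent point lies on an entire solution in $\CR$.

The range of $\Pi_{N}$ is the direct sum of $\ker P$ and finitely many generalized eigenspaces. Sorting the latter by the sign of the real part of the eigenvalue, we write
\[
\Pi_{N}=\pi_{N}^{-}+\pi_{N}^{0}+\pi_{N}^{+},\qquad\pi_{N}:=\pi_{N}^{-}+\pi_{N}^{+},
\]
where $\ker P$ is included in the range of $\pi_{N}^{-}$. These projections are real and commute with $T(\cdot)$, and $\pi_{N}^{0},\pi_{N}^{+}$ have finite rank. The operators $T(-t)\pi_{N}^{\pm}$ decay exponentially on $I^{\pm}$. We do not claim that these bounds are uniform in $N$. Define the continuous maps $e_{N}:\U\rightarrow M_{2}$ by
\[
e_{N}(u):=\int_{-\infty}^{0}T(-t)\pi_{N}^{-}GBu_{t}\,dt-\int_{0}^{\infty}T(-t)\pi_{N}^{+}GBu_{t}\,dt.
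\]
As for every exponential dichotomy, $t\mapsto e_{N}(\theta_{t}u)$ is the unique bounded entire solution in $\im\pi_{N}$ of $\dot{y}=Ay+\pi_{N}GBu_{t}$. The center subspace is
\[
V^{0}:=\overline{\bigcup\nolimits_{N}\im\pi_{N}^{0}},
\]
the closed span of the real generalized eigenspaces for the eigenvalues on $i\R$.

\begin{theorem}
\label{Thm_delay}The retarded or neutral system (\ref{delay}) has a chain control set if and only if it has an equilibrium, that is, if and only if
\begin{equation}
\hat{\beta}(0)\Omega\cap\im\Delta(0)\neq\varnothing. \label{equil}
\end{equation}
In this case the chain control set $E$ is unique and the following assertions hold.

(i) The chain recurrent set of $\Phi$ is chain transitive and given by
\begin{equation}
\CR=\{(u,y)\in\U\times M_{2}\mid\pi_{N}y=e_{N}(u)\text{ for all }N\geq1\}. \label{formula}
\end{equation}

(ii) The semiflow $\Phi$ on $\CR$ extends to a continuous flow, and $\CR=\CR^{\#}$ is the lift of $E$.

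(iii) The set $E=\pr\CR$ is closed and convex, and every nonvoid fiber $\{y\mid(u,y)\in\CR\}$ is a coset of $V^{0}$. For $y\in E$ one has $y+[0,\infty)z\subset E$ if and only if $z\in V^{0}$.
\end{theorem}

\begin{proof}
By (\ref{range}) the space $\im A$ is closed, and $Gr\in\im A$ if and only if $r\in\im\Delta(0)$. Thus (\ref{approx}), (\ref{equil}), and the existence of an equilibrium are equivalent. Theorem \ref{Thm_general} gives the assertions on existence, uniqueness, and chain transitivity, and it gives $\CR=\mathcal{S}$.

(i) For $p\in M_{2}^{\ast}$ the function $t\mapsto pT(-t)\pi_{N}^{\pm}$ belongs to $\mathcal{Q}^{\pm}$. The equations (\ref{dual}) for all these functions are exactly the equations in (\ref{formula}). We have to show that they imply (\ref{dual}) for an arbitrary $q\in\mathcal{Q}^{\pm}$.

The function $q(t)\pi_{N}^{0}$ solves a finite dimensional linear differential equation with purely imaginary spectrum. It tends to $0$, hence it vanishes. For $s\in I^{\pm}$ we have
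\[
q(s)\pi_{N}^{\mp}=q(t)T(t-s)\pi_{N}^{\mp}\rightarrow0\quad\text{for }t\rightarrow\pm\infty,
\]
so $q(s)\pi_{N}^{\mp}=0$. Consequently $q(t)\Pi_{N}=q(0)T(-t)\pi_{N}^{\pm}$. The equations in (\ref{formula}) therefore give
\[
\langle q(0),\Pi_{N}y\rangle\pm\int_{I^{\pm}}\langle q(t),\Pi_{N}GBu_{t}\rangle\,dt=0.
\]
For $N\rightarrow\infty$ we obtain (\ref{dual}) by Proposition \ref{Prop_spectral}(ii) and dominated convergence.

(ii) Since $(I-P)\pi_{N}=I-P$, the map $e^{s}:=(I-P)e_{N}$ does not depend on $N$, and $(I-P)y=e^{s}(u)$ for $(u,y)\in\CR$. Using the group on $\im P$ we define
\[
y(t):=e^{s}(\theta_{t}u)+T(t)Py+\int_{0}^{t}T(t-r)PGBu_{r}\,dr,\quad t\in\R.
\]
This is an entire solution for $u$ with $y(0)=y$, and it depends continuously on $(t,u,y)$. The difference $\pi_{N}y(t)-e_{N}(\theta_{t}u)$ is an entire solution of the homogeneous equation. It has values in $\im P$ and vanishes at $t=0$, hence it vanishes on $\R$. Thus $(\theta_{t}u,y(t))\in\CR$ for all $t\in\R$, and $\CR=\CR^{\#}$. Two points in the same fiber of $\CR$ differ by an element of $\im P$, so $\Phi_{t}$ is injective on $\CR$. Hence $(\theta_{t}u,y(t))$ defines a continuous flow. The assertion on the lift follows from Theorem \ref{Thm_general}(iii).

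(iii) Since $\CR$ is closed and convex and $\U$ is compact, $E$ is closed and convex. All $\pi_{N}$ vanish on $V^{0}$. Conversely, if $\pi_{N}z=0$ for all $N$, then $z=\lim\Pi_{N}z=\lim\pi_{N}^{0}z\in V^{0}$. By (\ref{formula}) the nonvoid fibers are therefore cosets of $V^{0}$, and $E+V^{0}=E$. If $y+[0,\infty)z\subset E$, then $\pi_{N}z=0$ for all $N$, because $\pi_{N}E\subset e_{N}(\U)$ is bounded.
\end{proof}

For retarded systems a single $N$ suffices. The following corollary applies to the systems in \cite{Col24}, whether or not $A_{p}$ is invertible and whether or not they are hyperbolic.

\begin{corollary}
\label{Cor_retarded}Let $\mu=0$ and assume (\ref{equil}). Then $\dim V^{0}<\infty$, the map $e:=e_{N}$ is independent of $N$ for large $N$, and
\[
\CR=\{(u,e(u)+z)\mid u\in\U,\ z\in V^{0}\},\qquad E=e(\U)+V^{0}.
\]
The set $e(\U)$ is compact and convex. In particular, $E$ is compact if and only if $\det\Delta$ has no zero on $i\R$.
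\end{corollary}

\begin{proof}
In $\operatorname{Re}s\geq-2$ we have $\det\Delta(s)=s^{n}+O(|s|^{n-1})$ for $|s|\rightarrow\infty$. Hence $\Pi_{N}=I$ for large $N$, and the assertions follow from (\ref{formula}).
\end{proof}

\begin{remark}
Condition (\ref{equil}) holds if $0\in\Omega$, which is used in the proof of \cite[Theorem 5.4]{Col24}. It does not follow from invertibility of $A_{p}$. For instance, $\dot{x}(t)=x(t)-x(t-1)+u(t)$ with $\Omega=[1,2]$ has no chain control set.
\end{remark}

\section{Chain controllability and exact controllability\label{Section6}}

This section shows that, up to closure, the jumps contribute only the center subspace to the chain control set. Throughout we consider (\ref{delay}) and assume $0\in\operatorname{int}\Omega$. Then $\kappa^{\prime}\Omega$ is a neighborhood of $\kappa\Omega$ for $0<\kappa<\kappa^{\prime}$.

Let $\mathcal{H}$ be the set of pairs $(u,y(0))$, where $y(\cdot)$ is an entire solution for $u\in\U$ and both $u$ and $y(\cdot)$ have compact support. Put $H:=\pr\mathcal{H}$. If $(u^{1},y^{1}(\cdot))$ and $(u^{2},y^{2}(\cdot))$ are of this kind, then so is
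\begin{equation}
\big(u^{1}+\theta_{-t}u^{2},\ y^{1}(\cdot)+y^{2}(\cdot-t)\big) \label{super}
\end{equation}
for all large $t$. Hence every point of $H$ can be steered exactly to every other one within $H$.

We first approximate chain recurrent points by trigonometric solutions. Call a real trigonometric polynomial $v(t)=\sum_{\nu}c_{\nu}e^{i\nu t}$ nonresonant if $\det\Delta(i\nu)\neq0$ for each of its finitely many frequencies $\nu\in\R$. Then
\[
y[v]:=\sum\nolimits_{\nu}R(i\nu)G\hat{\beta}(i\nu)c_{\nu}
\]
is the initial value of a bounded entire solution for $v$. If $v\in\U$, it follows that $\pi_{N}y[v]=e_{N}(v)$ for all $N$, and so $(v,y[v])\in\CR$.

\begin{lemma}
\label{Lem_trig}The pairs $(v,y[v]+z)$, where $v$ is nonresonant with values in $\kappa\Omega$ for some $\kappa\in(0,1)$ and $z\in\bigcup_{N}\im\pi_{N}^{0}$, are dense in $\CR$.
\end{lemma}

\begin{proof}
Let $(u,y)\in\CR$.

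\textbf{Step 1:} We may assume that $u$ is Lipschitz continuous with values in $\kappa\Omega$ for some $\kappa\in(0,1)$.

In fact, by invariance of $\CR$ and Fubini's theorem, the pair
\[
\Big(\frac{\kappa}{a}\int_{0}^{a}u(\cdot+t)\,dt,\ \frac{\kappa}{a}\int_{0}^{a}\varphi(t,y,u)\,dt\Big)
\]
satisfies the linear equations in (\ref{formula}). Its control has the required properties, and it converges to $(u,y)$ for $a\rightarrow0$ and $\kappa\rightarrow1$.

\textbf{Step 2:} For $\kappa^{\prime}\in(\kappa,1)$ there are nonresonant $v^{j}$ with values in $\kappa^{\prime}\Omega$ such that $v^{j}\rightarrow u$ in $\U$ and $\Lambda:=\sup_{j}\Vert v^{j}+\dot{v}^{j}\Vert_{\infty}<\infty$.

Multiply $u$ by $\max\{0,1-|t|/j\}$ and periodize the product with a period $\ell_{j}\geq2j^{2}$. Since the spectrum is countable, $\ell_{j}$ can be chosen such that $2\pi ik/\ell_{j}$ is not an eigenvalue for any integer $k\neq0$. These periodic functions have values in $\kappa\Omega$, a common Lipschitz constant, and mean values of order $1/j$. Their Fej\'{e}r means share these properties. Take a Fej\'{e}r mean with uniform error less than $1/j$ and subtract its mean value. For large $j$ this gives the desired $v^{j}$, converging to $u$ locally uniformly.

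\textbf{Step 3:} We remove the high frequencies, which might produce a large response. Let $\chi_{N}$ be the continuous function which is $1$ for $|\nu|\leq\omega_{N}$, is $0$ for $|\nu|\geq\omega_{N}+\rho$, and is affine in between. For nonresonant $v$ put $S_{N}v:=\sum_{\nu}\chi_{N}(\nu)c_{\nu}e^{i\nu t}$, which is again nonresonant. We claim that there are $\varepsilon_{N}\rightarrow0$, independent of $v$, with
\begin{equation}
\Vert v-S_{N}v\Vert_{\infty}+\Vert\Pi_{N}y[v]-y[S_{N}v]\Vert\leq\varepsilon_{N}\Vert v+\dot{v}\Vert_{\infty}. \label{cut}
\end{equation}

We use the classical Carlson--Beurling inequality. Let $g\in W^{1,2}(\R)$ take values in the linear maps from a finite dimensional space to a Hilbert space. By Plancherel's theorem, $g(\nu)=\int k(t)e^{i\nu t}dt$ with $\Vert k\Vert_{L^{1}}\leq C\Vert(1+|t|)k\Vert_{L^{2}}\leq C\Vert g\Vert_{W^{1,2}}$. Hence every trigonometric polynomial $f=\sum_{\nu}d_{\nu}e^{i\nu t}$ satisfies
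\begin{equation}
\Big\Vert\sum\nolimits_{\nu}g(\nu)d_{\nu}\Big\Vert=\Big\Vert\int k(t)f(t)\,dt\Big\Vert\leq C\Vert g\Vert_{W^{1,2}}\Vert f\Vert_{\infty}. \label{CB}
\end{equation}
Let $w:=v+\dot{v}$. Apply (\ref{CB}) to the translates of $w$ and to $(1-\chi_{N}(\nu))/(1+i\nu)$, which tends to $0$ in $W^{1,2}$. This estimates the first term in (\ref{cut}). For the second term take $f(t)=Bw_{t}$, with coefficients $d_{\nu}=(1+i\nu)\hat{\beta}(i\nu)c_{\nu}$, and
\[
g_{N}(\nu):=\frac{1}{1+i\nu}\Big[(1-\chi_{N}(\nu))R(i\nu)\Pi_{N}-\chi_{N}(\nu)R(i\nu)(I-\Pi_{N})\Big]G.
\]
Then $\sum_{\nu}g_{N}(\nu)d_{\nu}=\Pi_{N}y[v]-y[S_{N}v]$. For $\Pi=\Pi_{N}$ and $\Pi=I-\Pi_{N}$, the derivative of $R(i\nu)\Pi$ is $-i(R(i\nu)\Pi)^{2}$. Thus (\ref{axis}) and $|\chi_{N}^{\prime}|\leq1/\rho$ imply, almost everywhere,
\[
\Vert g_{N}(\nu)\Vert+\Vert g_{N}^{\prime}(\nu)\Vert\leq\frac{C}{1+|\nu|}\Big(1_{\{|\nu|\geq\omega_{N}\}}+\Vert(I-\Pi_{N})G\Vert\Big).
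\]
Since $G$ has finite rank, $\Vert(I-\Pi_{N})G\Vert\rightarrow0$. Hence $g_{N}\rightarrow0$ in $W^{1,2}$, and (\ref{cut}) follows.

\textbf{Step 4:} With $z:=\pi_{N}^{0}(y-y[v^{j}])$ we have
\[
y-y[S_{N}v^{j}]-z=(I-\Pi_{N})y+\big(e_{N}(u)-e_{N}(v^{j})\big)+\big(\Pi_{N}y[v^{j}]-y[S_{N}v^{j}]\big).
\]
Fix $\kappa^{\prime\prime}\in(\kappa^{\prime},1)$. First choose $N$ such that $\Vert(I-\Pi_{N})y\Vert$ and $\varepsilon_{N}\Lambda$ are small. By (\ref{cut}), uniformly in $j$, the last term is then small, and $S_{N}v^{j}$ has values in $\kappa^{\prime\prime}\Omega$ and is close to $v^{j}$ in $\U$. For this $N$ choose $j$ so large that $v^{j}$ is close to $u$ and $e_{N}(v^{j})$ is close to $e_{N}(u)$. Then $(S_{N}v^{j},y[S_{N}v^{j}]+z)$ is as close to $(u,y)$ as desired.
\end{proof}

Next we cut off exponential solutions in time without violating the equation. We express solutions in terms of a free function, an idea familiar from the behavioral theory of delay systems; cf. Rocha and Willems \cite{RW} and Gluesing-Luerssen, Vettori, and Zampieri \cite{GVZ}. Fix a smooth compactly supported function $\chi:\R\rightarrow[0,1]$ with $\chi=1$ on $[-1,1]$.

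\begin{lemma}
\label{Lem_cutoff}Let $\lambda\in i\R$ with $\operatorname{rank}[\Delta(\lambda),\hat{\beta}(\lambda)]=n$. Let $(x,u)$ be a complex valued solution of the equation in (\ref{delay}) on $\R$, without control constraint, such that

(a) $e^{-\lambda t}(x(t),u(t))$ is constant, or

(b) $u=0$ and $e^{-\lambda t}x(t)$ is a polynomial.

\noindent Then for all small $\delta>0$ there are smooth compactly supported complex solutions $(x^{\delta},u^{\delta})$ with $x^{\delta}=x$ on $[-h,0]$ and $\sup_{t}\Vert u^{\delta}(t)-\chi(\delta t)u(t)\Vert=O(\delta)$.
\end{lemma}

\begin{proof}
For a compactly supported distribution $\phi$ on $\R$ with transform $\psi(s)=\langle\phi,e^{s\cdot}\rangle$, define $\psi(\partial)w(t):=\langle\phi,w(t+\cdot)\rangle$ for smooth $w$. These transforms form a ring containing the polynomials and the entries of $\Gamma:=[\Delta,-\hat{\beta}]$, and products correspond to compositions of operators. The delay equation reads $\Gamma(\partial)(x,u)=0$.

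Let $j=0$ in case (a), and let $j\geq0$ bound the degree of the polynomial in case (b). For $w(t):=t^{j}e^{\lambda t}$ one has
\[
\psi(\partial)w(t)=e^{\lambda t}\sum_{l=0}^{j}\binom{j}{l}\psi^{(l)}(\lambda)t^{j-l}.
\]
Write $\equiv$ for congruence of entire functions modulo $(s-\lambda)^{j+1}$. Thus $\psi(\partial)w=0$ if and only if $\psi\equiv0$. Moreover, $(x,u)=\xi(\partial)w$ for a polynomial vector $\xi$, and $\Gamma\xi\equiv0$.

By the rank condition there is a constant matrix $\Theta$ with $\Gamma(\lambda)\Theta=I$. The function $\gamma:=\det(\Gamma\Theta)$ satisfies $\gamma(\lambda)=1$, so there is a polynomial $\gamma_{1}$ with $\gamma_{1}\gamma\equiv1$. The vector
\[
Z:=\gamma_{1}\big(\gamma\xi-\Theta\operatorname{adj}(\Gamma\Theta)\Gamma\xi\big)
\]
has entries in our ring and satisfies $\Gamma Z=0$ and $Z\equiv\xi$. Put $g(t):=\chi(\delta t)t^{j}$ and $w^{\delta}(t):=g(t)e^{\lambda t}$. Then $(x^{\delta},u^{\delta}):=Z(\partial)w^{\delta}$ is a smooth compactly supported solution. For small $\delta$ it agrees on $[-h,0]$ with $Z(\partial)w=(x,u)$.

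Each derivative of $g$ of order $l\geq j+1$ is $O(\delta^{l-j})=O(\delta)$ uniformly on $\R$. Expand $g(t+\sigma)$ in $\sigma$ up to order $j$. The remainder and each of its $\sigma$-derivatives is $O(\delta)$, uniformly for $t\in\R$ and bounded $\sigma$. Compactly supported distributions have finite order and $|e^{\lambda t}|=1$. So for every $\psi$ in the ring,
\[
\psi(\partial)w^{\delta}(t)=e^{\lambda t}\sum_{l=0}^{j}\frac{\psi^{(l)}(\lambda)}{l!}g^{(l)}(t)+O(\delta)\quad\text{uniformly in }t.
\]
Apply this to the last $m$ entries of $Z$. In case (a) the main term is $\chi(\delta t)u(t)$. In case (b) these entries are $\equiv0$, and the main term vanishes.
\end{proof}

The flow on $\CR$ is topologically transitive if, for any nonvoid relatively open sets $W_{1},W_{2}\subset\CR$, one has $\Phi_{t}(W_{1})\cap W_{2}\neq\varnothing$ for some $t\geq0$. It is topologically mixing if this holds for all large $t$. Assertion (i) of the following theorem is the counterpart for delay systems of \cite[Theorem 4.8]{CSV}.

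\begin{theorem}
\label{Thm_exact}Consider the retarded or neutral system (\ref{delay}) with $0\in\operatorname{int}\Omega$.

(i) The chain recurrent set and the chain control set are
\[
\CR=\overline{\mathcal{H}+(\{0\}\times V^{0})}\quad\text{and}\quad E=\overline{H+V^{0}}.
\]

(ii) The following assertions are equivalent:

\quad(a) $\operatorname{rank}[\Delta(i\nu),\hat{\beta}(i\nu)]=n$ for all $\nu\in\R$;

\quad(b) $\CR=\overline{\mathcal{H}}$;

\quad(c) $E=\overline{H}$;

\quad(d) the flow on $\CR$ is topologically mixing;

\quad(e) the flow on $\CR$ is topologically transitive.
\end{theorem}

\begin{proof}
(i) By (\ref{Lagrange}) we have $\mathcal{H}\subset\mathcal{S}=\CR$. Theorem \ref{Thm_delay}(iii) then gives both inclusions $\supset$. For the converse, let $v=\sum_{\nu}c_{\nu}e^{i\nu t}$ be as in Lemma \ref{Lem_trig}. By (\ref{resolvent}), $y[v]$ is the state at time $0$ of
\[
x(t)=\sum\nolimits_{\nu}e^{i\nu t}\Delta(i\nu)^{-1}\hat{\beta}(i\nu)c_{\nu}.
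\]
Since each $\Delta(i\nu)$ is invertible, Lemma \ref{Lem_cutoff}(a) applies to every summand. Add the results and take real parts. We obtain a compactly supported solution with state $y[v]$ at time $0$ and compactly supported control $v^{\delta}(t)=\chi(\delta t)v(t)+O(\delta)$. Since $\chi(\delta t)v(t)\in\kappa\Omega$, we have $v^{\delta}\in\U$ for small $\delta$, and $v^{\delta}\rightarrow v$ in $\U$. Thus $(v,y[v])\in\overline{\mathcal{H}}$. Lemma \ref{Lem_trig} gives the formula for $\CR$, and projection gives the formula for $E$.

(ii) Assume (a), and let $(v,y[v]+z)$ be as in Lemma \ref{Lem_trig}. The vector $z$ is a finite sum of generalized eigenvectors for imaginary eigenvalues. By Lemma \ref{Lem_cutoff}(b) it is the state at time $0$ of a real compactly supported solution whose control has compact support and is $O(\delta)$. Adding this to the solution constructed in (i) shows that $(v,y[v]+z)\in\overline{\mathcal{H}}$. This proves (b), and (b) implies (c) by projection.

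Assume (b) and choose $(u^{i},y^{i}(0))\in\mathcal{H}\cap W_{i}$ for $i=1,2$. By (\ref{super}), for all large $t$, the point $(u^{1}+\theta_{-t}u^{2},y^{1}(0))$ lies in $\mathcal{H}\cap W_{1}$, and $\Phi_{t}$ maps it to $(\theta_{t}u^{1}+u^{2},y^{2}(0))\in W_{2}$. Thus (d) holds, and (d) implies (e).

It remains to show that (c) and (e) fail if (a) fails. In this case there are $\lambda\in i\R$ and a complex row vector $\zeta\neq0$ with $\zeta\Delta(\lambda)=0$ and $\zeta\hat{\beta}(\lambda)=0$. The functional $p:=\zeta F_{\lambda}$ satisfies $pG=\zeta\neq0$, and it vanishes on $\im(\lambda-A)$ by (\ref{range}). This range contains the kernel of the Riesz projection for $\lambda$. Hence $p$ does not vanish on the generalized eigenspace for $\lambda$, and it is unbounded on $V^{0}\subset E$. Define the continuous function
\[
\Xi(u,y):=py+\zeta\int d\beta(\sigma)\int_{\sigma}^{0}e^{\lambda(\sigma-r)}u(r)\,dr.
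\]
Along a solution, $\frac{d}{dt}py(t)=\lambda py(t)+\zeta Bu_{t}$ almost everywhere. The value $k(t)$ of the second summand at $\theta_{t}u$ satisfies
\[
\dot{k}(t)=\lambda k(t)+\zeta\hat{\beta}(\lambda)u(t)-\zeta Bu_{t}=\lambda k(t)-\zeta Bu_{t}.
\]
Therefore $\Xi\circ\Phi_{t}=e^{\lambda t}\Xi$. So $|\Xi|$ is continuous and invariant, and it is not constant on $\{0\}\times V^{0}\subset\CR$. This excludes (e). Furthermore, $\Xi$ vanishes on $\mathcal{H}$, and its second summand is bounded on $\U$. Hence $p$ is bounded on $\overline{H}$, which excludes (c).
\end{proof}

The final example shows that Corollary \ref{Cor_retarded} does not extend to neutral systems.

\begin{example}
\label{Ex_neutral}\rm Consider the scalar system
\[
\frac{d}{dt}\big[x(t)+x(t-1)\big]=-x(t)+u(t),\quad\Omega=[-1,1].
\]
Here $\Delta(s)=s(1+e^{-s})+1$. Every zero satisfies $s\neq0$ and $|e^{-s}|=|1+1/s|$, which is impossible on $i\R$. Thus $V^{0}=\{0\}$, and $E=\overline{H}$ contains no half-line. There are arbitrarily large $\nu$ with $\nu\sin\nu=-1$ and $\cos\nu<0$. For these,
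\[
|\Delta(i\nu)|=|1+\nu\sin\nu+i\nu(1+\cos\nu)|=\nu(1+\cos\nu)\leq\nu\sin^{2}\nu=1/\nu.
\]
The control $u(t)=\cos\nu t$ produces a sinusoidal solution of amplitude at least $\nu$, whose states lie in $E$. Hence $E$ is unbounded, and it is not the sum of a subspace and a bounded set.

Moreover, some fibers of $\CR$ are void. Otherwise, by scaling, the equations in (\ref{formula}) would define a linear map $u\mapsto y$ from $L^{\infty}(\R,\R)$ to $M_{2}$ with closed graph. This map would be bounded, and so would be $E$.
\end{example}

\end{document}
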